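# Adaptive Learning in Coordination Games: A Short Convergence Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the main theorem of Funai (2013), in which players choose the action with the highest payoff assessment and update it with independent random weights. For finite games whose pure Nash equilibria are all strict, the theorem asserts almost sure convergence to an equilibrium if (i) at every non-equilibrium profile some player earns strictly less than his maximin payoff, or (ii) each player earns the same payoff at all non-equilibrium profiles. We give a short proof based on a reduction to one player. Case (i) is proved as stated. Case (ii) is proved for weights $\lambda$ with $\mathbb E[-\log(1-\lambda)]<\infty$. This is weaker than a regularity condition that the original proof uses but the original statement omits. The condition cannot simply be dropped: without it, case (ii) fails in a 3×3 pure coordination game.

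**Keywords:** payoff assessment; learning; coordination games; strict Nash equilibrium

---

## 1. Introduction

Many models of learning in games are designed for players who see nothing but their own payoffs. Among the simplest is that of Sarin and Vahid [1]. A player keeps one assessment for each action, chooses an action whose assessment is highest, and moves that assessment toward the payoff he receives. Since he never experiments, it is not evident that a group of such players will find an equilibrium.

Funai [2] studies this model when the weight placed on each new payoff is random. His Theorem 1 gives two conditions on payoffs, (i) and (ii) above, for almost sure convergence to a strict Nash equilibrium. The main difficulty is to exclude play that jumps between equilibria forever. The original proof does this by estimating the conditional distribution of an assessment just after a switch, and then comparing two players case by case.

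In this paper, we replace those estimates with one observation. Once the random draws of a player's opponents are fixed, at most one path of play stays within the set of strict equilibria. The question therefore becomes whether a single player can follow a prescribed path with infinitely many switches, and one double inequality shows that he cannot. Together with the monotonicity of the second-highest assessment, this proves case (i) with no further assumption.

In case (ii), one must also show that an equilibrium is ever reached, a step that [2] treats only by analogy with case (i). We prove it when $-\log(1-\lambda)$ has finite mean, which follows from a regularity condition used in the appendix of [2]. We do not prove case (ii) in its literal form, with no such condition, because that form is false. Section 5 gives a counterexample. It also shows that the condition is unnecessary in 2×2 games, and whenever each player's weights have the same law for all his actions.

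## 2. Literature Review

The learning rule is due to Sarin and Vahid [1], who relate it to maximin choice. The theorem is due to Funai [2], and we know of no other proof of it. We keep his overall plan: first eliminate the non-equilibrium profiles, then exclude alternation between equilibria. We also keep his idea that a weight close to one drives an assessment down to the current payoff. With three or more players, two strict equilibria can share an action. In that situation the original argument needs repair, since it takes all players to switch together and, in case (ii), every equilibrium to be absorbing. Our proof uses neither claim.

Related arguments appear in work on greedy algorithms. Conjeaud [3] observes that the second-highest value of a greedy Q-learner never increases, which is the first assertion of our Lemma 1. Zhou, Li and Wang [4] use a similar monotonicity to exclude perpetual switching in bandit problems. Xu and Zhao [5] prove absorption of greedy Q-learners in Bertrand-style games, with values restricted to a finite grid. The drift argument in our Lemma 3 is Foster's [6]. Our counterexample resembles Shapley's cycle for fictitious play [7], in that it passes through six miscoordinated profiles in ever longer runs.

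Section 3 sets out the model, and Section 4 contains the whole proof of the theorem. Section 5 examines the condition on the weights, and Section 6 concludes.

## 3. General Games

Players $i=1,\dots,M$ repeatedly play a game with finite action sets $S^i$ and payoffs $u^i$. A player with only one action can be deleted, so we take $2\le |S^i|\le k$ for all $i$. As in [2], every pure Nash equilibrium is assumed to be strict. The set of these equilibria is denoted by $E^*$.

In period $n$, player $i$ has an assessment $Q_n^i(a)$ of each action $a$. The initial assessment lies strictly between the lowest and highest payoffs of $a$, or equals their common value if they coincide. The player chooses an action $s_n^i$ with the highest assessment. Writing $s_n$ for the resulting profile, he updates

$$Q_{n+1}^i(a)=(1-\lambda_n^i(a))\,Q_n^i(a)+\lambda_n^i(a)\,u^i(s_n)\qquad\text{for } a=s_n^i,$$

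and leaves his other assessments unchanged.

The weights $\lambda_n^i(a)$ are mutually independent. Their laws may depend on $i$ and $a$, but not on $n$, and have strictly positive densities on $(0,1)$. Hence, for every $\varepsilon\in(0,1)$,

$$\delta(\varepsilon):=\min_{i,a}\ \min\{\Pr(\lambda_n^i(a)<\varepsilon),\ \Pr(\lambda_n^i(a)>1-\varepsilon)\}>0.$$

Ties are broken by either rule of [2]: uniformly, or by inertia, which keeps the previous action when possible and otherwise randomizes. The lotteries involved are independent of each other and of the weights. Under both rules, an action that was just used and still has the highest assessment is repeated with probability at least $1/k$.

In case (ii), we use the *tail condition*

$$\mathbb E\big[-\log(1-\lambda_n^i(a))\big]<\infty\quad\text{for all } i \text{ and } a. \tag{1}$$

To compare it with [2], let $F$ and $f$ be the distribution function and density of $1-\lambda$. Appendix A of [2] takes $f(0)<\infty$, and uses this in the form $F(cx)/F(x)\to c$ as $x\downarrow0$, where $0<c<1$. That limit makes $F(c^n)$ decay geometrically in $n$, and so does boundedness of $f$ near $0$. Either way, $-\log(1-\lambda)$ has an exponential tail, and (1) holds.

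Let $\mathcal F_n$ be the history up to and including the choices of period $n$, before that period's weights are drawn. Lévy's zero–one law [8, Section 4.6] states that $\Pr(H\mid\mathcal F_n)\to\mathbf 1_H$ almost surely, for every event $H$ determined by the infinite history. We use it in the following form.

**(L)** *Almost surely, if $\Pr(H\mid\mathcal F_n)$ is at least a fixed positive constant for infinitely many $n$, then $H$ occurs.*

## 4. Results

We begin with player $i$'s second-highest assessment, $y_n^i=\max_{a\ne s_n^i}Q_n^i(a)$.

**Lemma 1.** *The sequence $y_n^i$ is non-increasing. Almost surely, its limit is at most $u^i(s)$ for every profile $s$ that is played infinitely often.*

**Proof.** Only the chosen action is updated, so at most one of player $i$'s assessments exceeds $y_n^i$ in period $n+1$. Thus $y_{n+1}^i\le y_n^i$.

Fix $s$ and a rational $\varepsilon\in(0,1)$. Each time $s$ is played, the weight of $s^i$ exceeds $1-\varepsilon$ with conditional probability at least $\delta(\varepsilon)$. If $s$ is played infinitely often, then by (L) this happens at some point. The assessment of $s^i$ is then at most $u^i(s)+\varepsilon D$, where $D=\max u^i-\min u^i$. When $s^i$ is next chosen, this is the player's highest assessment, so $\lim_n y_n^i\le u^i(s)+\varepsilon D$. Let $\varepsilon\to0$. □

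The next lemma is the central step. Call a set of profiles *separated* if no two of its members differ in exactly one coordinate. The set $E^*$ is separated, because its members are strict equilibria.

**Lemma 2.** *Let $C$ be separated. Almost surely, if play eventually stays in $C$, then it is eventually constant.*

**Proof.** Fix a player $i$ and a period $n_0$. Condition on $\mathcal F_{n_0}$ and on all weights and lotteries of the other players. The opponents' actions in period $n+1$ are then determined by $s_{n_0},\dots,s_n$, and at most one profile in $C$ contains those actions. By induction, there is at most one path $\sigma=(\sigma_n)_{n\ge n_0}$ in $C$ that play can follow. It suffices to show that, if player $i$ changes action infinitely often along $\sigma$, then play almost surely leaves $\sigma$. We drop the superscript $i$ from assessments and weights.

Call $n$ a *switch* if $\sigma^i_{n+1}\neq\sigma^i_n$. Let $u$ be the smallest payoff that player $i$ receives at infinitely many switches. Take any switch $n$ with payoff $u$, late enough that all later switches have payoff at least $u$ and that $a=\sigma_n^i$ is used again. Let $m+1$ be the next period in which $a$ is used, and let $b=\sigma_m^i$. Then $m$ is also a switch.

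Suppose that play has followed $\sigma$ up to period $n$. To continue along $\sigma$, the player must choose $b$ in period $m$ and $a$ in period $m+1$. The assessment of $a$ does not change after period $n$ until it is used again, so this requires

$$Q_{m+1}(b)\le Q_{n+1}(a)\le Q_m(b).$$

Put $x=Q_n(a)-u$ and $z=Q_m(b)-u$, the latter computed as if $\sigma$ were followed. Put $\lambda=\lambda_n(a)$ and $\mu=\lambda_m(b)$. The payoff in period $m$ is at least $u$, so the requirement implies

$$(1-\mu)z\le(1-\lambda)x\le z. \tag{2}$$

Given $\mathcal F_n$, the number $x$ is known, and $z$ depends only on weights of $b$ before period $m$. Hence $z$, $\lambda$ and $\mu$ are independent.

If $x\le0$, the assessment of $a$ does not fall in period $n$. The player then repeats $a$, and so leaves $\sigma$, with probability at least $1/k$.

If $x>0$, then (2) fails with probability at least $\delta(1/4)^2$. Indeed, when $z<x/2$, its right inequality fails for $\lambda<1/4$. When $z\ge x/2$, its left inequality fails for $\lambda>3/4$ and $\mu<1/4$.

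These bounds hold for infinitely many $n$. By (L), play almost surely leaves $\sigma$. □

Lemmas 1 and 2 are all that case (i) requires. For case (ii), we also need to know that players who earn nothing eventually try a given profile.

**Lemma 3.** *Assume (1), and fix a profile $s^*$. Consider the process in which every payoff is $0$, started from non-negative assessments with $Q^i(s^{*i})>0$ for all $i$. Then $s^*$ is almost surely played.*

**Proof.** Let

$$W_n^i=\log\frac{\sum_aQ_n^i(a)}{Q_n^i(s^{*i})},\qquad \xi_n^i=-\log(1-\lambda_n^i(s^{*i})).$$

The chosen action carries at least a fraction $1/k$ of the sum. Therefore:

- if $s_n^i\ne s^{*i}$, then $W_{n+1}^i\le W_n^i-\lambda_n^i(s_n^i)/k$;
- if $s_n^i=s^{*i}$, then $W_n^i\le\log k$ and $W_{n+1}^i\le\log k+\xi_n^i$.

Let $\gamma=\min_{i,a}\mathbb E[\lambda_n^i(a)]/k>0$. By (1), we can choose $K\ge\log k$ with $\sum_i\mathbb E(\log k+\xi_n^i-K)^+\le\gamma/2$. Put $V_n=\sum_i(W_n^i-K)^+$, and call period $n$ *good* if $W_n^i\le K+1$ for all $i$.

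The $i$-th term of $V_n$ never rises by more than $(\log k+\xi_n^i-K)^+$. If $W_n^i>K+1$, it falls by at least $\gamma$ in conditional expectation. Hence $\mathbb E[V_{n+1}-V_n\mid\mathcal F_n]\le-\gamma/2$ whenever $n$ is not good. Since $V\ge0$, the expected wait from period $n$ to a good period is at most $2V_n/\gamma$. So, almost surely, there are infinitely many good periods.

Let $T=Mk$, and choose $\varepsilon\in(0,1)$ with $\varepsilon e^{K+1}<(1-\varepsilon)^T$. Consider the $T$ periods starting at a good period $n$. With conditional probability at least $\delta(\varepsilon)^{T^2}$, throughout these periods the weights of the actions in $s^*$ are below $\varepsilon$ and all other weights are above $1-\varepsilon$. The assessment of $s^{*i}$ then stays above $(1-\varepsilon)^TQ_n^i(s^{*i})$. Any other action of player $i$, once used, has assessment at most $\varepsilon e^{K+1}Q_n^i(s^{*i})$, so it is not used again in these periods. There are fewer than $T$ such actions in total. In one of the $T$ periods none of them is used, and $s^*$ is played. Now apply (L). □

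**Theorem 1.** *In the model of Section 3, almost surely a single strict Nash equilibrium is played from some period on, provided that one of the following holds:*

*(i) for every $s\notin E^*$, there is a player $i$ with*

$$u^i(s)<\max_{t^i\ne s^i}\min_{t^{-i}}u^i(t^i,t^{-i});$$

*(ii) $u^i(s)=u^i(t)$ for all $i$ and all $s,t\notin E^*$, and the tail condition (1) holds.*

**Proof.** By Lemma 2, it is enough to show that, almost surely, each $s\notin E^*$ is played only finitely often.

*Case (i).* An assessment is never below the lowest payoff of its action. So, whenever $s$ is played, the player $i$ named in (i) has

$$y_n^i\ge\max_{t^i\ne s^i}\min_{t^{-i}}u^i(t^i,t^{-i})>u^i(s).$$

By Lemma 1, $s$ is played only finitely often.

*Case (ii).* The set $E^*$ is non-empty, since otherwise payoffs would be constant and every profile would be an equilibrium. Subtract a constant from each player's payoffs and assessments so that he earns $0$ outside $E^*$. By strictness, all equilibrium payoffs are positive. Thus all assessments are non-negative, and those of equilibrium actions are always positive.

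Fix $s^*\in E^*$. From any given period until the next visit to $E^*$, play coincides with the process of Lemma 3. Hence $E^*$ is almost surely visited infinitely often.

Suppose that some $s\notin E^*$ is also played infinitely often. By Lemma 1, from some period on, every $y_n^i$ is below all of player $i$'s equilibrium payoffs. At the next visit to $E^*$, each updated assessment is therefore strictly above $y_n^i$, and the same equilibrium is played again. It is then repeated forever, which is a contradiction. □

The densities entered this proof only through $\delta(\varepsilon)>0$. The assumption in [2] that there are no redundant actions was not used.

## 5. Coordination Games without the Tail Condition

### 5.1. Coordination Failure

Consider the 3×3 pure coordination game:

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | 1,1 | 0,0 | 0,0 |
| **1** | 0,0 | 1,1 | 0,0 |
| **2** | 0,0 | 0,0 | 1,1 |

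Its pure equilibria are strict, it has no redundant actions, and all its non-equilibrium profiles pay $0$.

**Proposition 1.** *In this game, there are initial assessments in $(0,1)$ and weights with strictly positive densities on $(0,1)$, depending on the player and the action, such that with probability greater than $0.99$ no equilibrium is ever played.*

The proof is given in Appendix A. The example meets every hypothesis stated for Theorem 1(ii) of [2], but it violates the regularity condition used in the proof there. Rare weights very close to one suppress an action for a long time. Each player therefore cycles through his actions, and the two cycles remain out of step.

### 5.2. Two Cases in Which the Condition Is Unnecessary

The example needs both a third action and laws that vary across actions.

**Proposition 2.** *Theorem 1(ii) holds without (1) if (a) the game is 2×2, or (b) for each player, the law of the weights is the same for all his actions.*

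The proof is given in Appendix B.

## 6. Conclusions and Discussion

Funai's theorem rests on two facts: a player's second-highest assessment never rises, and a single player almost surely fails to follow a prescribed path with infinitely many switches. These give case (i) in full. Case (ii) also requires that an equilibrium be found. This is guaranteed by the tail condition (1), but not by positivity of the densities alone.

## Appendix

### A. Proof of Proposition 1

Name the players $0$ and $1$. Let the integer $j$ label the pair (player $j \bmod 2$, action $j \bmod 3$). Labels that agree modulo $6$ denote the same pair, and $j-4$, $j-2$, $j$ denote the three actions of one player. Put $L_j=2^{j^3}$ and $q_j=2^{-j^2}$.

For each pair, let $\zeta$ take its values among $0$ and the numbers $L_j$, where $j\ge12$ labels that pair, with $\Pr(\zeta\ge L_j)=q_j$ for these $j$. Let $\eta$ be an independent standard exponential variable. Give the pair weights distributed as $1-e^{-\zeta-\eta}$. Since $\Pr(\zeta=0)>0$, they have a strictly positive density on $(0,1)$. For $12\le j\le17$, give pair $j$ the initial assessment $e^{-L_{j-6}}$.

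We may let each pair draw from its own i.i.d. sequence, one term per use, as this does not change the law of play. Payoffs are $0$ until the first match, so it suffices to show that the players never match in the process with all payoffs $0$. Call $-\log Q$ the *position* of a pair. Each player uses his pair of lowest position, which then advances by $\zeta+\eta$.

For $j\ge12$, let $N_j$ be the index of the first draw of pair $j$ with $\zeta\ge L_j$. It is geometric with mean $1/q_j$. Let $X_j$ be the position that the pair reaches after its first $N_j-1$ draws. Set $N_j=0$ for $j<12$. Consider the event

$$N_j<N_{j+1}\quad\text{and}\quad X_j<L_{j-4}\qquad\text{for all } j\ge12. \tag{3}$$

Since $N_j$ and $N_{j+1}$ are independent,

$$\Pr(N_{j+1}\le N_j)\le q_{j+1}\,\mathbb E N_j=2^{-2j-1}<4^{-j}.$$

The initial position of pair $j$ is at most $L_{j-6}$, and each of its draws before the $N_j$-th has $\zeta\le L_{j-6}$. Hence $\mathbb EX_j\le L_{j-6}+(L_{j-6}+1)/q_j\le3L_{j-6}/q_j$. Markov's inequality gives

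$$\Pr(X_j\ge L_{j-4})\le3\cdot2^{\,j^2-6(j-5)^2-2}<4^{-j}.$$

Summing over $j\ge12$, we find that (3) has probability greater than $0.99$.

Assume (3). For $j\ge12$, let *run $j$* consist of uses $N_{j-6}+1,\dots,N_j$ of pair $j$. We claim that each player performs his runs in order. Suppose that he has just completed those before run $j$. His pairs $j-4$ and $j-2$ then have positions at least $L_{j-4}$, by the definition of $N_{j-4}$ and $N_{j-2}$ or by the choice of initial assessments. Pair $j$ stays below $L_{j-4}$ until its $N_j$-th use. So he performs run $j$ next, which proves the claim.

Run $j$ therefore ends in period $t_j=N_j+N_{j-2}+N_{j-4}$. By (3), $0=t_{10}=t_{11}<t_{12}<t_{13}<\cdots$. A period $n$ with $t_{j-1}<n\le t_j$ belongs to run $j$ of one player and to run $j+1$ of the other. Their actions are $j$ and $j+1$ modulo $3$, so they never match. □

### B. Proof of Proposition 2

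The proof of Theorem 1 used (1) only to show that play cannot eventually stay outside $E^*$. We show this in each case, with payoffs normalized as in that proof.

(a) Take $s^*\in E^*$. The diagonally opposite profile is also an equilibrium, since a deviation from it earns $0$ and no payoff is negative. So $E^*$ is a diagonal, all assessments are positive, and the complement of $E^*$ is separated. If play eventually stayed in that complement, Lemma 2 would make it eventually constant. Then $y_n^i$ would be eventually constant and positive, contrary to Lemma 1.

(b) We prove the conclusion of Lemma 3, using the following coupling theorem ([9]; see also [10, Theorem 1.1]). *Two random walks on $\mathbb R$ with the same absolutely continuous step law and arbitrary starting points can be coupled so that, almost surely, they agree from some step on.*

Fix a player $i$. Actions with assessment $0$ are never chosen; let $k_i$ be the number of his other actions. The successive values of $-\log Q$ for these actions form independent increasing random walks with a common absolutely continuous step law. His $n$-th choice is the action whose walk contains the $n$-th smallest of all their points. Almost surely, ties occur only among starting points.

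Couple each walk, independently, with a walk started at $0$. The two families then differ in finitely many points, and these are equally numerous in each. So the families give the same $n$-th choice for all large $n$. For the walks started at $0$, symmetry shows that each action is the $n$-th choice with probability $1/k_i$ once $n>k_i$.

Players evolve independently when all payoffs are $0$. Hence $\Pr(s_n=s^*)\to\prod_i1/k_i\ge k^{-M}$. This holds from every starting state allowed in Lemma 3, so $s^*$ is almost surely played, by (L). □
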